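\documentclass[12pt,oneside]{amsart}
\usepackage[margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\vol}{vol}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\title[Random information and mixed smoothness]{Random information loses more than logarithms for mixed smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the uniform approximation of functions of $d\ge2$ variables with mixed
H\"older smoothness $s$ from their values at $n$ independent and uniformly
distributed points. We prove that the radius of this information is
\[
 n^{-s}\exp\Big((1+o(1))\sqrt{s(d-1)\log n\,\log\log n}\,\Big).
\]
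Optimal points give $n^{-s}$ up to a power of $\log n$. Hence no polylogarithmic
oversampling makes random information as good as optimal information.
\end{abstract}

\maketitle

\section{Introduction}

Function values often come from locations that nobody has chosen. For smooth
functions on the cube, this is known to do little harm in many cases: random
points are as good as optimal points, or become so after a logarithmic
oversampling. This suggests the following question:
\begin{center}
Do random function values lose at most a power of the logarithm?
\end{center}
We show that the answer is no for one of the most classical problems, the uniform
approximation of functions with bounded mixed derivatives, and we determine the
loss, including the constant in its exponent.

Let $F$ be a convex and symmetric class of continuous functions on $[0,1]^d$.
The quality of the information
\[
 N_n(f)=\big(f(x_1),\dots,f(x_n)\big)
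\]
is measured by its radius
\[
 r(N_n)=\inf_{\Phi\colon\R^n\to L_\infty}\ \sup_{f\in F}\|f-\Phi(N_n(f))\|_\infty ,
\]
the smallest worst case error of any algorithm that uses it. We write $r(N_n^*)$
for the infimum of the radius over all choices of $n$ points. The information is
called random if the points are independent and uniformly distributed. Recall from
\cite[Section~4.2]{NW08} that
\begin{equation}\label{eq:zero}
 r_0\le r(N_n)\le 2r_0,\qquad\text{where}\quad
 r_0=\sup\{\|f\|_\infty\colon f\in F,\ N_n(f)=0\}.
\end{equation}

The comparison of $\E[r(N_n)]$ with $r(N_n^*)$ was put forward by Hinrichs,
Krieg, Novak, Prochno and Ullrich \cite{HKNPU}. It is well understood for
isotropic smoothness. For uniform approximation, $n$ random points behave like
$n/\log n$ optimal points, see \cite{BDKKW,HKNPU}, and the reason is the largest
hole in the point set. Krieg and Sonnleitner \cite{KS} completed the picture for
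$L_q$-approximation in $W_p^s$. The case of mixed smoothness is left open in
\cite[Section~2.3]{HKNPU}, where the authors point out that the geometry of good
point sets is unknown.

Since then, Krieg and Ullrich \cite{KU1,KU2} have shown that logarithmic
oversampling suffices for $L_2$-approximation in great generality, including
mixed smoothness $s>1/2$. Suitable subsets of random points are even optimal
\cite{DKU}. We refer to \cite{KU26,SU} for surveys. For the uniform norm, the
bounds obtained by passing through $L_2$ have the main rate $s-1/2$, see
\cite{KPUU,PU}, while sparse grids have the main rate $s$ on H\"older classes.
Also related is the sampling discretization of $L_p$-norms of hyperbolic cross
polynomials, where the oversampling in \cite{DPSTT,Tem} is a power of the
logarithm that grows with $p$. For $p=\infty$ and $d=2$, Kashin and Temlyakov
\cite{KT} showed that a bounded norming constant requires polynomial oversampling,
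whatever the points. Dai and Prymak \cite{DP} recently constructed norming sets
whose size has an exponent arbitrarily close to one, and they also consider random
points. These discretization results concern spaces of polynomials and are not
used here. We know of no earlier lower bound for random points that exceeds the
optimal error on a class of mixed smoothness by more than a power of $\log n$.

The loss that we find is not caused by holes. The following heuristic, which the
proofs make precise, explains its size. A bump of height $n^{-s}e^y$ in the class
needs a box containing about $e^{y/s}$ sample points. To cancel its value at one
of these points, we may subtract an average of $L$ bumps of different shapes
around that point. This creates new nonzero values at many more sample points,
but they are smaller by the factor $L$. Repeating the procedure lowers $y$ by
$\log L$ in each round and multiplies the number of affected points by about
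$e^{y/s}$. We can go on until all points are affected, so that $y$ can be brought
down to zero as long as $y^2/(2s\log L)\le\log n$. For $y$ of this size, there
are $L=(\log n)^{(d-1)/2+o(1)}$ essentially different shapes.

The upper bound combines Smolyak's formula with the $\varepsilon$-net theorem and
an iteration over level sets. The lower bound carries out the cancellation
procedure. Alternating and geometrically decaying vectors on trees were used in a
similar spirit by Guruswami, Manohar and Mosheiff \cite{GMM} to study kernels of
sparse random matrices. In our situation the boxes are far from forming a tree,
and the main task is to control their overlaps.

\section{Uniform approximation in classes of mixed smoothness}

Throughout, $d\ge2$, $s>0$ and $\nu=\lfloor s\rfloor+1$. Let $\Delta^\nu_{h,i}$
be the difference of order $\nu$ with step $h$ in the $i$th variable. The mixed
H\"older class $\mathbf H^s_\infty$ consists of all continuous
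$f\colon[0,1]^d\to\R$ such that
\[
 \Big|\Big(\prod_{i\in e}\Delta^\nu_{h_i,i}\Big)f(x)\Big|\le\prod_{i\in e}h_i^s
\]
for all $e\subset\{1,\dots,d\}$ and all $x$ and $h_i>0$ for which the left-hand
side is defined. For $e=\emptyset$ this means $|f|\le1$. For $s\in\N$ we also
consider the Sobolev class
\[
 \mathbf W^s_\infty=\big\{f\colon \|D^\beta f\|_\infty\le1
 \text{ for all }\beta\in\{0,\dots,s\}^d\big\},
\]
which is contained in a multiple of $\mathbf H^s_\infty$. We let $F$ be either of
these classes and write $\|\cdot\|_F$ for the norm with unit ball $F$. It is well
known that
\begin{equation}\label{eq:optimal}
 n^{-s}\preccurlyeq r(N_n^*)\preccurlyeq n^{-s}(\log n)^{(d-1)(s+1)},
\end{equation}
where $\preccurlyeq$ means an inequality up to a constant factor. The upper bound
is attained on sparse grids, see \cite{Dung} and \cite[Chapter~5]{DTU}. For random
information, the decisive quantity is
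\[
 \Lambda_n=\sqrt{s(d-1)\log n\,\log\log n}.
\]

\begin{thm}\label{thm:main}
Consider uniform approximation on $F$, using the first $n$ terms of a sequence of
independent and uniformly distributed points in $[0,1]^d$. Then
\[
 \E[r(N_n)]=n^{-s}\,e^{(1+o(1))\Lambda_n}
 \qquad\text{and, almost surely,}\qquad
 r(N_n)=n^{-s}\,e^{(1+o(1))\Lambda_n}.
\]
\end{thm}

In view of \eqref{eq:optimal}, the number of random points needed to match $m$
optimal points is
\[
 m\cdot\exp\Big((1+o(1))\sqrt{\tfrac{d-1}{s}\,\log m\,\log\log m}\,\Big).
\]
For $d=1$, and for isotropic smoothness, this number is of order $m\log m$.

Theorem~\ref{thm:main} is a consequence of the next two results.

\begin{thm}\label{thm:upper}
Let $\varepsilon,A>0$ and let $n$ be sufficiently large. With probability at
least $1-n^{-A}$, random information satisfies
$r(N_n)\le n^{-s}e^{(1+\varepsilon)\Lambda_n}$.
\end{thm}

The lower bound holds already for the recovery of a single function value, and it
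does not need independence. We say that a random finite set $P\subset[0,1]^d$ has
\emph{correlations bounded by $n$} if
\begin{equation}\label{eq:corr}
 \E\big[\#\{(y_1,\dots,y_q)\in B\colon y_1,\dots,y_q\in P\text{ distinct}\}\big]
 \le n^q\vol(B)
\end{equation}
for all $q\in\N$ and all Borel sets $B\subset([0,1]^d)^q$. This is true for $n$
independent and uniformly distributed points.

\begin{thm}\label{thm:lower}
For every $\varepsilon>0$ there is $n_0=n_0(\varepsilon,d,s)$ with the following
property. Let $n\ge n_0$, let $P$ have correlations bounded by $n$, and let
$\xi\in[0,1]^d$. With probability at least $1-3e^{-\sqrt{\log n}}$, there is a
smooth periodic function $f\in F$ with
\[
 f|_P=0\qquad\text{and}\qquad f(\xi)\ge n^{-s}e^{(1-\varepsilon)\Lambda_n}.
\]
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $r(N_n)\le1$, the statement on the expectation follows from
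\eqref{eq:zero}, Theorem~\ref{thm:upper} with $A=s+1$, and
Theorem~\ref{thm:lower}. The failure probabilities in both theorems are summable
along $n=2^l$. The Borel--Cantelli lemma gives the almost sure statement along
this sequence. It extends to all $n$ because $r(N_n)$ is non-increasing.
\end{proof}

\begin{rem}[Other random designs]
Replacing $n$ by $n(\log n)^C$ only changes the $o(1)$ term in our bounds.
Therefore, the lower bound $n^{-s}e^{(1-o(1))\Lambda_n}$ also applies to
\begin{itemize}
\item independent points whose densities add up to at most $Cn$, which includes
jittered sampling;
\item Latin hypercube samples, where any $q$ given points have a joint density of
at most $(n^q(n-q)!/n!)^d\le e^{dq}$;
\item determinantal point processes with a Hermitian kernel satisfying
$K(x,x)\le Cn$, by Hadamard's inequality;
\item every subset of $n(\log n)^C$ uniformly distributed points, however it is
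selected.
\end{itemize}
In particular, the subsampling technique that produces optimal points for
$L_2$-approximation cannot come within a power of $\log n$ of sparse grids here.
\end{rem}

\begin{rem}[Periodic classes]
The function in Theorem~\ref{thm:lower} is periodic. Hence Theorem~\ref{thm:main}
also holds for the periodic versions of both classes.
\end{rem}

Both proofs work with boxes whose side lengths are powers of a large base. We put
\[
 b=\big\lceil e^{\sqrt{\log n}}\big\rceil,\qquad
 M=\Big\lceil\frac{\log n}{\log b}\Big\rceil,\qquad S=(M+1)^d .
\]
Then $b^{M-1}<n\le b^M$ and $2^M\le 2b$. With $\sim$ denoting asymptotic equality,
\begin{equation}\label{eq:param}
 M\sim\log b\sim\sqrt{\log n}\qquad\text{and}\qquad
 \Lambda_n^2\sim 2s(d-1)\,M\log b\,\log M .
\end{equation}
A box has \emph{shape} $j\in\N_0^d$ if its sides have lengths
$b^{-j_1},\dots,b^{-j_d}$. We write $|j|=j_1+\dots+j_d$ and compare vectors
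coordinatewise. We always assume that $n$ is large. In particular, any fixed power
of $\log n$ is smaller than any fixed positive power of $b$. Constants never depend
on $n$.

\section{The upper bound}

We may assume that $F=\mathbf H^s_\infty$. Divide the $i$th edge of the cube into
$b^{j_i}$ equal intervals. The resulting boxes partition the cube and are called
the \emph{cells} of shape $j$. A \emph{piece} on a cell is a function that is a
polynomial of degree less than $\nu$ in each variable on the cell and zero outside.

Randomness enters only through the following lemma.

\begin{lemma}\label{lem:net}
For every $A>0$ there is $C>0$ such that the following holds with probability at
least $1-n^{-A}$. If $g$ is a sum of $a\ge1$ pieces on cells with $|j|\le M$, and
if $|g(x_i)|\le t$ for all $i\le n$, then
\[
 \vol\{|g|>t\}\le C\,a\,\frac{\log n}{n}.
\]
\end{lemma}

\begin{proof}
We use the $\varepsilon$-net theorem, see \cite[Appendix~A2]{BEHW}. For a class of
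sets with VC dimension at most $v$ and for $\delta\ge8/n$, the probability that
some set in the class has volume larger than $\delta$ and contains none of the
$x_i$ is at most $2(2n+1)^v2^{-\delta n/2}$. The measurability condition in that
theorem holds for the semialgebraic classes used here.

Fix $a$ cells. The sums of pieces on these cells form a linear space of dimension
at most $a\nu^d$. So the sets $\{g>t\}$, with $g$ in this space and $t\in\R$, form
a class of VC dimension at most $a\nu^d+1$. There are at most $Sb^M\le n^2$ cells
with $|j|\le M$. With $\delta=Ca\log n/(2n)$, the total failure probability is at
most
\[
 \sum_{a\ge1}2\,n^{2a}(2n+1)^{a\nu^d+1}\,2^{-Ca\log n/4}\le n^{-A}
\]
if $C$ is large. It remains to apply the result to $g$ and $-g$.
\end{proof}

We measure the size of $f$ above the height $\lambda>0$ by
\[
 \Psi(\lambda)=\int_{[0,1]^d}(|f|-\lambda)_+\,{\rm d}x
 =\int_\lambda^\infty\vol\{|f|>t\}\,{\rm d}t ,
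\]
and we put $\lambda_u=b^{-s(M-u-d)}$ for $u=0,\dots,M$.

\begin{lemma}\label{lem:sparse}
There is a constant $C_0$ such that the following holds for $L=C_0M^{d-1}$. For
all $f\in F$, $0\le u\le M$ and $\lambda\ge\lambda_u$, there is a sum $g$ of $a$
pieces on cells with $|j|\le M-u$ such that
\[
 \|f-g\|_\infty\le\frac\lambda2\qquad\text{and}\qquad
 a\le S\,b^{M-u}\,\frac L\lambda\,\Psi(\lambda/L).
\]
Here $a=0$ means that $g=0$.
\end{lemma}

\begin{proof}
Let $\Pi_l$ be the orthogonal projection in $L_2([0,1])$ onto the piecewise
polynomials of degree less than $\nu$ on $b^l$ equal intervals, and let
$\Pi_{-1}=0$. For $j\in\N_0^d$ put $\Pi_j=\bigotimes_i\Pi_{j_i}$ and
$Q_j=\bigotimes_i(\Pi_{j_i}-\Pi_{j_i-1})$. On each cell $R$ of shape $j$, we have
\begin{equation}\label{eq:local}
 |\Pi_jf|\le \frac{C}{\vol(R)}\int_R|f|\,{\rm d}x .
\end{equation}
Whitney's theorem \cite[Chapter~6]{DL} gives
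$\|w-\Pi_lw\|_\infty\le C\sup_{0<h\le b^{-l}}\|\Delta_h^\nu w\|_\infty$ for
continuous $w$ on $[0,1]$. We apply this in each variable with $j_i\ge1$, using
that $\Pi_l-\Pi_{l-1}=\Pi_l(I-\Pi_{l-1})$ and that operators in different
variables commute. This yields $\|Q_jf\|_\infty\le Cb^{-s(|j|-d)}$. Moreover,
$f=\sum_jQ_jf$ uniformly. With $m=M-u$, we obtain
\[
 \Big\|f-\sum_{|j|\le m}Q_jf\Big\|_\infty
 \le C(M+2)^{d-1}b^{-s(m+1-d)}\le\frac{\lambda_u}4 .
\]
Smolyak's combination formula \cite[Lemma~1]{WW} states that
\[
 \sum_{|j|\le m}Q_jf=\sum_{m-d<|j|\le m}(-1)^{m-|j|}\binom{d-1}{m-|j|}\,\Pi_jf .
\]
The right-hand side is a sum of pieces, one for each cell of at most
$d(M+1)^{d-1}$ shapes. Call such a cell \emph{heavy} if the mean of $|f|$ over it
exceeds $2\lambda/L$, and let $g$ be the sum of the pieces on heavy cells. By
\eqref{eq:local}, the other pieces contribute at most $CM^{d-1}\lambda/L$ at each
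point. This is at most $\lambda/4$ if $C_0$ is large, which proves the first claim.

A heavy cell $R$ satisfies
\[
 \int_R(|f|-\lambda/L)_+\,{\rm d}x\ge\vol(R)\,\frac\lambda L\ge b^{-m}\frac\lambda L .
\]
Cells of the same shape are disjoint and there are at most $S$ shapes. This gives
the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Assume that the event of Lemma~\ref{lem:net} takes place, and let $f\in F$ vanish
at $x_1,\dots,x_n$.

\smallskip\noindent\textbf{Step 1.} We claim that
\begin{equation}\label{eq:rec}
 \Psi(\lambda)\le b^{2-u}\,\Psi(\lambda/L)\qquad
 \text{for all }0\le u\le M\text{ and }\lambda\ge\lambda_u .
\end{equation}
This is trivial for $\lambda\ge1$. Otherwise, let $\lambda\le t\le1$ and take $g$
from Lemma~\ref{lem:sparse} with $t$ in place of $\lambda$. Then $|g|\le t/2$ at
all sample points, and $\{|f|>t\}\subset\{|g|>t/2\}$. Since $\Psi$ is
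non-increasing and $n>b^{M-1}$, Lemma~\ref{lem:net} gives
\[
 \vol\{|f|>t\}\le CSL\log n\cdot b^{1-u}\,\frac{\Psi(\lambda/L)}{t}.
\]
We integrate over $t\in[\lambda,1]$. As $\log(1/\lambda)\le sM\log b$, the factor
in front of $b^{1-u}\Psi(\lambda/L)$ is bounded by a power of $\log n$, and hence
by $b$. This proves \eqref{eq:rec}.

\smallskip\noindent\textbf{Step 2.} Let $\tau=\lfloor s\log b/\log L\rfloor$, so
that $\lambda_{u+1}L^{-\tau}\ge\lambda_u$. Applying \eqref{eq:rec} $\tau$ times, we
get $\Psi(\lambda_{u+1})\le b^{(2-u)\tau}\Psi(\lambda_u)$. Let $U$ be the smallest
positive integer with $\tau U(U-1)/2\ge M+1$. By \eqref{eq:param}, $U$ is of order
$\sqrt{\log M}$ and
\begin{equation}\label{eq:Uupper}
 (sU\log b)^2\sim \frac{2M(s\log b)^2}{\tau}\sim\Lambda_n^2 .
\end{equation}
Multiplying the estimates for $u=2,\dots,U+1$ gives
\begin{equation}\label{eq:tiny}
 \Psi(\lambda_{U+2})\le b^{-M-1}\,\Psi(\lambda_2)\le b^{-M-1}\|f\|_\infty .
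\end{equation}

\smallskip\noindent\textbf{Step 3.} Suppose that $\|f\|_\infty>2L\lambda_{U+2}$.
Apply Lemma~\ref{lem:sparse} with $u=0$ and $\lambda=\|f\|_\infty/2$. Then
$g\ne0$, and \eqref{eq:tiny} leads to the contradiction
\[
 1\le a\le Sb^M\,\frac{2L}{\|f\|_\infty}\,\Psi(\lambda_{U+2})\le\frac{2SL}{b}<1 .
\]
Hence $\|f\|_\infty\le2L\lambda_{U+2}\le 2L\,n^{-s}b^{s(U+2+d)}$. Since
$U\to\infty$, the theorem follows from \eqref{eq:zero} and \eqref{eq:Uupper}.
\end{proof}

\section{The lower bound}

We identify the cube with the torus and measure distances in each coordinate on
the circle. Let $P$ and $\xi$ be as in Theorem~\ref{thm:lower}. By
\eqref{eq:corr}, any given point lies outside $P$ almost surely. The letters $L$,
$\tau$ and $U$ are defined anew in this section, but they play the same roles as
before.

\subsection{Boxes, bumps and paths}

Let $1\le U\le M$ be an integer, to be chosen in Section~\ref{sec:fool}. The
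\emph{level} of a shape $j$ is $u=M-|j|$. We consider shapes of levels
$1,\dots,U$. There are at most $S$ of them. To a shape $j$ of level $u$, we attach
the interval of integers
\[
 I(j)=\{j_1,\dots,j_1+u\}\subset\{0,\dots,M\}.
\]
For each such shape and each shift $\delta\in\{0,\frac12\}^d$, the sets
\[
 R=\prod_{i=1}^d\big[(k_i+\delta_i)b^{-j_i},(k_i+1+\delta_i)b^{-j_i}\big),
 \qquad 0\le k_i<b^{j_i},
\]
partition the torus. From now on, a \emph{box} is one of these sets, labelled with
its shape and shift. Each point lies in at most $2^dS$ boxes.

Fix a smooth function $\varphi\colon\R\to[0,1]$ that is supported in $(0,1)$ and
equals one on $[\frac14,\frac34]$. Let $\varphi_R$ be the tensor product of $d$
copies of $\varphi$, rescaled to $R$. For each point $y$ and each shape $j$, one of
the shifts provides a box $R_j(y)$ of shape $j$ with $\varphi_{R_j(y)}(y)=1$.

If $w$ is smooth and $\|D^\beta w\|_\infty\le a\,b^{\beta\cdot j}$ for all
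$\beta\in\{0,\dots,\nu\}^d$, then
\begin{equation}\label{eq:bump}
 \|w\|_F\le C\,a\,b^{s|j|}.
\end{equation}
This is clear for $\mathbf W^s_\infty$. For $\mathbf H^s_\infty$, note that the
mixed differences are bounded by $Ca\prod_{i\in e}\min\{1,(h_ib^{j_i})^\nu\}$. In
particular, \eqref{eq:bump} applies to linear combinations of disjointly supported
bumps of shape $j$ with coefficients bounded by $a$.

A \emph{path} to a box $R$ is a sequence
\[
 y_0,\,R_1,\,y_1,\,R_2,\,\dots,\,y_{t-1},\,R_t=R
\]
with the following properties:
\begin{itemize}
\item $y_0=\xi$, and $y_1,\dots,y_{t-1}$ are distinct points of $P$;
\item each box contains the points next to it in the sequence;
\item the intervals $I(j)$ attached to the shapes of $R_1,\dots,R_t$ are pairwise
disjoint.
\end{itemize}
The last condition implies that the boxes are distinct and that $t\le M$.

Finally, let $y_0=\xi,y_1,\dots,y_q$ be any sequence of points. For $t\ge1$, we
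define the \emph{depth} $m^t\in\{0,\dots,M\}^d$ of $y_t$ by
\[
 m^t_i=\max\big\{0\le l\le M\colon |y_{t,i}-y_{t',i}|\le b^{-l}\text{ for some }t'<t\big\}.
\]
Clearly,
\begin{equation}\label{eq:blocked}
 \text{if a box of shape $j$ contains $y_t$ and an earlier point, then } j\le m^t .
\end{equation}

\subsection{The geometry of random points}

We prove three lemmas by first moment estimates. The first one says that sample
points cannot be much closer to each other, on average, than their number suggests.

\begin{lemma}\label{lem:depth}
With probability at least $1-1/b$, every sequence of $q\le3M$ distinct points
$y_1,\dots,y_q\in P$ satisfies
\[
 \sum_{t=1}^q\big(|m^t|-M\big)\le q .
\]
\end{lemma}

\begin{proof}
Fix $q$ and vectors $m^1,\dots,m^q$ that violate the inequality. Given the earlier
points, the set of all $y_t$ with depth $m^t$ has volume at most
$(2q)^db^{-|m^t|}$. By \eqref{eq:corr} and $n\le b^M$, the expected number of
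sequences with these depths is at most $(2q)^{dq}b^{-q-1}$. There are at most $S^q$
choices of the depths. So the failure probability is at most
$b^{-1}\sum_{q\ge1}\big(S(6M)^d/b\big)^q\le1/b$.
\end{proof}

The second lemma explains the disjointness condition in the definition of a path.
Let $V(R)$ be the set of all points of $P$ that lie on some path to $R$.

\begin{lemma}\label{lem:ears}
With probability at least $1-1/b$, we have $\#V(R)<3M$ for all boxes $R$.
\end{lemma}

\begin{proof}
An \emph{ear} of length $k\ge1$ between two points $w_0$ and $w_{k+1}$ consists of
points $w_1,\dots,w_k$ and shapes $j^0,\dots,j^k$ with pairwise disjoint intervals
such that
\begin{equation}\label{eq:ear}
 |w_{l,i}-w_{l+1,i}|\le b^{-j^l_i}\qquad\text{for }0\le l\le k,\ 1\le i\le d .
\end{equation}
We fix the endpoints and the shapes and estimate the volume of the set of all
$(w_1,\dots,w_k)$ with \eqref{eq:ear}. In the $i$th coordinate, we drop one
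constraint with minimal $j_i^l$ and integrate along the two remaining chains. This
bounds the volume by $2^{dk}b^{-\kappa}$, where
\[
 \kappa=\sum_{l=0}^k|j^l|-\sum_{i=1}^d\min_l j_i^l .
\]
Let $u_l$ be the level of $j^l$, and let $l^*$ be the index with the largest
$j_1^l$. The intervals $I(j^l)$ are disjoint and have $u_l+1$ elements. Therefore
\[
 |j^{l^*}|-\sum_{i=1}^d\min_lj^l_i\ \ge\ j_1^{l^*}-\min_lj_1^l\ \ge\ \sum_{l\ne l^*}(u_l+1),
\]
and hence $\kappa\ge\sum_{l\ne l^*}(|j^l|+u_l+1)=k(M+1)$. Consequently,
\begin{equation}\label{eq:earvol}
 n^k\cdot\vol\{(w_1,\dots,w_k)\colon\eqref{eq:ear}\text{ holds}\}\le(2^d/b)^k .
\end{equation}

Now fix a box $R$ and a deterministic point $z\in R$, and suppose that
$\#V(R)\ge3M$. Mark the points $\xi$ and $z$. As long as fewer than $3M$ points of
$P$ are marked, there is a path to $R$ that contains an unmarked point. Append $z$
to this path and take a maximal run of consecutive unmarked points on it. This run
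is an ear between two marked points. Mark its points and repeat.

We end up with a sequence of ears that consist of $q$ distinct points of $P$, where
$3M\le q\le4M$. Each endpoint of an ear is $\xi$, $z$ or a point of an earlier ear.
For given $q$, there are at most $2^q$ choices of the lengths, at most $(q+2)^{2q}$
choices of the endpoints, and at most $S^{2q}$ choices of the shapes. We apply
\eqref{eq:corr} and integrate over the ears in reverse order, using
\eqref{eq:earvol}. The expected number of such sequences is at most
\[
 \big(2^{d+1}(q+2)^2S^2/b\big)^q\le b^{-q/2}.
\]
There are at most $2^dSb^M$ boxes. Summing over the boxes and over $q$, we bound
the failure probability by $2^{d+1}Sb^{-M/2}\le1/b$.
\end{proof}

The third lemma provides small bumps that see only one sample point.

\begin{lemma}\label{lem:private}
With probability at least $1-1/b$, there is for every $y\in P$ a number
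$l\in\{0,\dots,M+2\}$ such that
\[
 B_l(y)=\big\{z\colon|z_1-y_1|\le b^{-l},\ |z_2-y_2|\le b^{-(M+2-l)}\big\}
\]
contains no other point of $P$.
\end{lemma}

\begin{proof}
For given $y$ and $z$, the numbers $l$ with $z\in B_l(y)$ form an interval. Suppose
that the claim fails at $y$. Then the intervals of the other points of $P$ cover
$\{0,\dots,M+2\}$. Passing to a minimal cover and shrinking its members, we obtain
a partition into intervals $K_1,\dots,K_p$ and distinct points
$z^1,\dots,z^p\in P\setminus\{y\}$ with $z^k\in B_l(y)$ for all $l\in K_k$.

Given $y$, the condition on $z^k$ defines a set of volume at most
$4b^{-M-1-\#K_k}$. There are $2^{M+2}$ partitions, and $\sum_k\#K_k=M+3$. By
\eqref{eq:corr}, the expected number of these configurations is at most
\[
 b^M\cdot 2^{M+2}\cdot\frac4b\cdot b^{-M-3}\le\frac{32}{b^3}\le\frac1b.\qedhere
\]
\end{proof}

From now on, we assume that $\xi\notin P$ and that the events of
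Lemmas~\ref{lem:depth}, \ref{lem:ears} and~\ref{lem:private} take place. This has
probability at least $1-3/b$. The rest of the argument is deterministic.

\begin{lemma}\label{lem:paths}
The number of paths to any box is at most $Q=(2U+4)^{6dM}$.
\end{lemma}

\begin{proof}
Let $R$ be a box that is reached by some path. Consider the bipartite incidence
graph of the points in $\{\xi\}\cup V(R)$ and all boxes that contain at least one
of them. The graph is connected, and each path to $R$ is a simple path in it. We
can order the points as $y_0=\xi,y_1,\dots,y_q$ such that each $y_t$ with $t\ge1$
shares a box with an earlier point. By Lemma~\ref{lem:ears}, we have $q<3M$.

Let $\sigma_t\ge1$ be the number of boxes that contain $y_t$ and an earlier point.
Join each box to its earliest point, and join each $y_t$ with $t\ge1$ to one of
these $\sigma_t$ boxes. This gives a spanning tree. The edges outside the tree are
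the remaining $\sigma_t-1$ incidences of $y_t$, for $t=1,\dots,q$.

A simple path from $\xi$ to $R$ is determined by its edges outside the tree.
Indeed, the symmetric difference of two simple paths with the same such edges is a
subgraph of the tree in which all degrees are even, and so it is empty. A simple
path uses at most two edges at $y_t$. Hence the number of paths is at most
$\prod_t\sigma_t^2$.

By \eqref{eq:blocked}, each box counted by $\sigma_t$ has a shape $j\le m^t$ with
$|j|\ge M-U$. Thus $\rho_t=|m^t|-M+U$ is nonnegative and
$\sigma_t\le2^d(\rho_t+1)^d$. Lemma~\ref{lem:depth} gives
$\sum_t(\rho_t+1)\le q(U+2)$. The inequality of arithmetic and geometric means
yields $\prod_t\sigma_t^2\le(2U+4)^{2dq}\le Q$.
\end{proof}

\subsection{Construction of a function that vanishes on the points}\label{sec:fool}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $0<\eta<1/10$. Constants may now depend on $\eta$.

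\smallskip\noindent\textbf{Step 1: parameters.} Put
\[
 L=\lceil M^{d-1-\eta}\rceil,\qquad
 \tau=\Big\lceil\frac{s\log b}{\log L}\Big\rceil,\qquad
 \sigma=\lceil\eta\tau\rceil,\qquad
 E=\Big\lceil\frac{2M}\sigma\Big\rceil,
\]
and let $U$ be the largest integer with
\[
 (\tau+\sigma)\sum_{u=1}^U(u+1)\le(1-3\eta)M .
\]
Then $L^\tau\ge b^s$. The numbers $\tau$ and $\sigma$ are of order $M/\log M$,
while $E$ is of order $\log M$ and $U$ is of order $\sqrt{\log M}$. More precisely,
\eqref{eq:param} gives
\begin{equation}\label{eq:Ulower}
 (sU\log b)^2\sim\frac{1-3\eta}{1+\eta}\cdot\frac{d-1-\eta}{d-1}\cdot\Lambda_n^2 .
\end{equation}
The construction has $T=U\tau$ rounds. Round $t\in\{1,\dots,T\}$ uses boxes of level
\[
 u_t=U-\lfloor(t-1)/\tau\rfloor .
\]
So each level is used in $\tau$ rounds, and $\sum_{t=1}^T(u_t+1)\le(1-3\eta)M$.

We fix pairwise disjoint intervals of integers, called \emph{slots}:
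\begin{itemize}
\item for each $u=1,\dots,U$, there are $\tau+\sigma$ \emph{regular} slots of level
$u$, which have $u+1$ elements and lie in $[\eta M,(1-\eta)M]$;
\item there are $E$ \emph{lower} slots in $[0,\eta M)$ and $E$ \emph{upper} slots
in $((1-\eta)M,M]$, each with $U+1$ elements.
\end{itemize}
There is enough room for them by the choice of $U$. A shape $j$ \emph{uses} a slot
if $j_1$ is the smallest element of the slot and $I(j)$ is contained in the slot.

\smallskip\noindent\textbf{Step 2: a tree of paths.} We define a rooted tree of
height $T$. Its nodes of generation $t$ are sequences
\[
 \gamma=(y_0,R_1,y_1,\dots,R_t,y_t),
\]
and the root is $(\xi)$. We will ensure that $y_1,\dots,y_t$ are distinct points of
$P$, that $R_l$ has level $u_l$ and contains $y_{l-1}$ and $y_l$, and that the
shapes of $R_1,\dots,R_t$ use different slots.

Let $\gamma$ be a node of generation $t<T$ and let $u=u_{t+1}$. We are going to
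choose a nonempty set $J(\gamma)$ of shapes of level $u$ such that each
$j\in J(\gamma)$ uses a slot not yet used in $\gamma$, and
\begin{equation}\label{eq:avoid}
 R_j(y_t)\ \text{ contains none of }\ y_0,\dots,y_{t-1}.
\end{equation}
The children of $\gamma$ are then all sequences $(\gamma,R_j(y_t),y)$ with
$j\in J(\gamma)$, $y\in P\cap R_j(y_t)$ and $y\ne y_t$. They inherit the required
properties.

Let $m^1,\dots,m^t$ be the depths of $y_1,\dots,y_t$. Put $e_0=0$ and
$e_l=|m^l|-M+u_l$ for $1\le l\le t$. Since $R_l$ contains $y_{l-1}$ and $y_l$, we
have $e_l\ge0$ by \eqref{eq:blocked}. Lemma~\ref{lem:depth} gives
\begin{equation}\label{eq:excess}
 \sum_{l=1}^te_l\le\sum_{l=1}^t(u_l+1)\le(1-3\eta)M .
\end{equation}
Call a shape $j$ of level $u$ \emph{blocked} if $t\ge1$ and $j\le m^t$. By
\eqref{eq:blocked}, all shapes that are not blocked satisfy \eqref{eq:avoid}.

\emph{Regular case: $e_t\le\sigma/2$.} A blocked shape satisfies
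\[
 0\le m_1^t-j_1\le|m^t|-|j|\le e_t ,
\]
because $u\le u_t$. So at most $\sigma/2+1$ slots are used by blocked shapes. At
most $\tau-1$ regular slots of level $u$ have been used in $\gamma$. This leaves at
least $\sigma/2$ regular slots of level $u$ that are affected by neither. For each
of them, $j_1$ is prescribed and $j_2,\dots,j_d$ are arbitrary with sum
$M-u-j_1\ge\eta M$. So there are at least
\[
 \frac\sigma2\cdot\frac{(\eta M)^{d-2}}{(d-2)!}\ge L
\]
suitable shapes. Let $J(\gamma)$ consist of $L$ of them.

\emph{Exceptional case: $e_t>\sigma/2$.} By \eqref{eq:excess}, this case occurs
fewer than $E$ times along $\gamma$, counting the present occurrence. So there are
unused lower and upper slots. By \eqref{eq:excess} again, $|m^t|\le(2-3\eta)M$.
Hence $m_1^t$ or $m_2^t$ is at most $(1-\frac32\eta)M$. In the first case we take an
unused upper slot, and otherwise an unused lower slot. Let $j_1$ be its smallest
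element and
\[
 j=(j_1,\,M-u-j_1,\,0,\dots,0).
\]
In the first case, $j_1>(1-\eta)M>m_1^t$. In the second case,
$j_2>(1-\eta)M-U>m_2^t$. So $j$ is not blocked, and we put $J(\gamma)=\{j\}$.

This completes the definition of the tree. Note that $(\gamma,R_j(y_t))$ is a path
for every $j\in J(\gamma)$.

\smallskip\noindent\textbf{Step 3: cancellation.} For a node $\gamma$ of generation
$t<T$, put
\[
 g_\gamma=\frac1{\#J(\gamma)}\sum_{j\in J(\gamma)}\varphi_{R_j(y_t)} .
\]
Then $g_\gamma(y_t)=1$. Define coefficients by $c(\xi)=1$ at the root and
\[
 c(\gamma,R,y)=-\frac{c(\gamma)\,\varphi_R(y)}{\#J(\gamma)}
\]
for the children of $\gamma$. Let
\[
 f_0=\sum_{\gamma}c(\gamma)\,g_\gamma ,
\]
where the sum is over all nodes of generations $0,\dots,T-1$. By \eqref{eq:avoid},
only the root contributes at $\xi$. Hence $f_0(\xi)=1$.

For $y\in P$, let $\alpha_t(y)$ be the sum of $c(\gamma)$ over all nodes of
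generation $t$ that end in $y$. If $\gamma$ ends in $y$, then
$c(\gamma)g_\gamma(y)=c(\gamma)$, and no child of $\gamma$ ends in $y$. Otherwise,
$-c(\gamma)g_\gamma(y)$ is the sum of the coefficients of the children of $\gamma$
that end in $y$. So generation $t$ contributes $\alpha_t(y)-\alpha_{t+1}(y)$ to
$f_0(y)$. Since $\alpha_0(y)=0$, we obtain
\begin{equation}\label{eq:telescope}
 f_0(y)=-\alpha_T(y)\qquad\text{for all }y\in P .
\end{equation}

\smallskip\noindent\textbf{Step 4: estimates.} Along any branch of the tree,
$\#J=L$ holds with at most $E$ exceptions. Thus a node $\gamma$ of generation $t-1$
satisfies
\[
 \frac{|c(\gamma)|}{\#J(\gamma)}\le L^{E-t},
\]
and the same bound holds for the coefficients of its children.

Write $f_0=\sum_Ra_R\varphi_R$. A box $R$ of level $u$ receives at most one
contribution from each path to $R$. All these contributions come from rounds
$t>(U-u)\tau$. By Lemma~\ref{lem:paths} and $L^\tau\ge b^s$,
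\[
 |a_R|\le QL^E\,b^{-s(U-u)} .
\]
We apply \eqref{eq:bump} to each shape and each shift, with $|j|=M-u$. This gives
\begin{equation}\label{eq:norm}
 \|f_0\|_F\le CSQL^E\,b^{s(M-U)} .
\end{equation}
A node of generation $T$ that ends in $y$ is determined by a path to one of the at
most $2^dS$ boxes containing $y$. Hence \eqref{eq:telescope} yields
\begin{equation}\label{eq:residual}
 \max_{y\in P}|f_0(y)|\le2^dSQL^{E-T}\le2^dSQL^E\,b^{-sU}.
\end{equation}
Here $\log(SL^E)=O((\log M)^2)$ and $\log Q=O(M\log U)$. Since $M\sim\log b$ and
$U\to\infty$, we have
\begin{equation}\label{eq:small}
 SQL^E=b^{O(\log U)}=b^{o(U)} .
\end{equation}

\smallskip\noindent\textbf{Step 5: the remaining values.} For $y\in P$, take
$l=l(y)$ from Lemma~\ref{lem:private} and let $\psi_y$ be the periodization of
\[
 z\mapsto\varphi\big(\tfrac12+b^l(z_1-y_1)\big)\,
 \varphi\big(\tfrac12+b^{M+2-l}(z_2-y_2)\big).
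\]
Then $\psi_y(y)=1$, and $\psi_y$ vanishes at all other points of $P$. If $y\ne y'$
and $l(y)=l(y')=l$, then $\psi_y$ and $\psi_{y'}$ have disjoint supports, since
otherwise $y'\in B_l(y)$. The function
\[
 f=f_0-\sum_{y\in P}f_0(y)\,\psi_y
\]
is smooth and periodic and vanishes on $P$. There are $M+3$ possible values of $l$.
So \eqref{eq:residual} and \eqref{eq:small} give
\[
 f(\xi)\ge1-(M+3)\,b^{-sU+o(U)}\ge\tfrac12 .
\]
By \eqref{eq:bump}, applied with $j=(l,M+2-l,0,\dots,0)$, and by
\eqref{eq:norm}--\eqref{eq:small},
\[
 \|f\|_F\le\|f_0\|_F+C(M+3)\,b^{s(M+2)}\max_{y\in P}|f_0(y)|\le b^{s(M-U)+o(U)} .
\]
Since $b^M<bn$, we arrive at
\[
 \frac{f(\xi)}{\|f\|_F}\ge n^{-s}\,b^{(1-o(1))\,sU},
\]
where the $o(1)$ term does not depend on $P$ or $\xi$. By \eqref{eq:Ulower}, the
right-hand side is at least $n^{-s}e^{(1-\varepsilon)\Lambda_n}$ if $\eta$ is small
and $n$ is large. The function $f/\|f\|_F$ has the required properties.
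\end{proof}

\end{document}
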